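# On the Admissible Gains of a Switched Observer with One Output and Two Hurwitz Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the unmeasured dynamics of a single-output plant are multiplied by a measured scalar $s$, as in the extended-braking-stiffness model, the state can be estimated by an observer whose gain switches with the sign of $s$. Known designs tie the two gains together so as to obtain a common quadratic Lyapunov function. We ask whether this is necessary. Assuming that both modes are Hurwitz, and treating $s$ as a free signal, we find in every dimension $n\ge2$ all the gains for which the observer converges along every exciting signal of a given class. For arbitrary signals, a common non-strict quadratic Lyapunov function is necessary and sufficient. For signals with bounded integral, the same holds up to an exponential weight. For signals with convergent integral, which arise in stabilization, every pair of gains works if $n=2$, and an explicit set with non-empty interior works if $n=3$. If $n\ge4$, the weighted quadratic function is again necessary. Excitation is measured by the areas of the lobes of $s$ and requires no dwell time.

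## 1. Introduction

"Working with quadratic common Lyapunov functions is not sufficient even for switched linear systems" [1]. Indeed, a planar switched system may be exponentially stable without admitting such a function [2]. One therefore expects a design constraint to be conservative if it was introduced only to obtain one. We examine a constraint of this kind in observer design for the systems

$$\dot z=s(y)Az+\varphi(y,u),\qquad y=Cz\in\mathbb R,\quad z\in\mathbb R^n,\tag{1}$$

which lose observability where the scalar $s(y)$ vanishes. The motivating instance is the model of the extended braking stiffness,

$$\dot z_1=-az_1z_2+u,\qquad \dot z_2=(cz_2+d)z_1,\qquad s(y)=y=z_1,\tag{2}$$

with $a,c,d>0$.

An observer whose gain switches with the sign of $s$ was developed for (2) in [3], and for systems of any order in [4, 5]. Maghenem, Pasillas-Lépine, Loría and Aguado-Rojas [6] use it to regulate (2) to its unobservable equilibrium through oscillations of decreasing size. Besides making both modes Hurwitz, their gains $(k_1^\pm,k_2^\pm)$ must satisfy

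$$k_1^-=2c-k_1^+,\qquad ck_1^++ak_2^+=ck_1^-+ak_2^-.\tag{3}$$

These equalities yield a common non-strict quadratic Lyapunov function, and convergence follows under a dwell-time condition by the method of [7]. The conditions in [3–6] are sufficient ones. *Which gains actually work, and does the designer gain any freedom when the oscillations die out?*

We answer both questions for two Hurwitz modes, requiring convergence along every exciting signal $s$ of a given class. The two gains have $2n$ entries. The admissible ones form a family with the following number of parameters.

| Signals | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| arbitrary | 3 | 4 | $n+1$ |
| bounded integral | **4** | 5 | $n+2$ |
| convergent integral | **4** | **6** | $n+2$ |

In the bold cases no equality constraint is needed. In contrast, for $n\ge4$, almost every Hurwitz pair makes the observer diverge along some signal that tends to zero together with its integral.

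The two modes have a sum of rank one. For $n=2$ and arbitrary signals, the condition for boundedness follows from the planar classification of Balde, Boscain and Mason [8]. In higher dimension, the closest work that we know of concerns the existence of quadratic Lyapunov functions when the *difference* has rank one [9], or convergence when a non-strict one is given [10]. Our necessity proof is related to the Blaschke–Kakutani characterization of Euclidean norms by contractive projections. Its local version [11] assumes projections onto an open set of subspaces, whereas the observer supplies only a curve of hyperplanes.

## 2. The switched observer and its invariants

Consider the observer

$$\dot{\hat z}=s(y)\big[A\hat z+K^\pm(y-C\hat z)\big]+\varphi(y,u),$$

where $K^+$ is used if $s>0$ and $K^-$ if $s<0$. Let $A_1:=A-K^+C$ and $A_2:=-(A-K^-C)$. The error $\tilde z:=\hat z-z$ satisfies

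$$\dot{\tilde z}=\max\{s,0\}\,A_1\tilde z+\max\{-s,0\}\,A_2\tilde z.\tag{4}$$

The following hypothesis is in force throughout.

**Assumption 1.** We have $n\ge2$, and $A_1$ and $A_2$ are Hurwitz.

A *signal* is a continuous function $s:\mathbb R_{\ge0}\to\mathbb R$, and we write $x(t):=\int_0^ts$. Let $\mathcal S$ be the class of all signals, $\mathcal S_b$ the class for which $x$ is bounded, and $\mathcal S_c$ the class for which $x$ has a finite limit.

A *lobe* is a connected component of $\{t:s(t)\ne0\}$. Its *area* $\ell\in(0,\infty]$ is the integral of $|s|$ over it. A signal is *exciting* if

$$\sum\min\{\ell,\ell^{2n-1}\}=\infty,\tag{5}$$

both when the sum runs over the positive lobes and when it runs over the negative ones. The gains are *admissible* for a class if, for every exciting signal in it, every solution of (4) tends to zero.

**Remark 1.** For (2), we have $cz_2(t)+d=(cz_2(0)+d)e^{cx(t)}$. Hence, for $z_2(0)>-d/c$, the class $\mathcal S_b$ describes the motions along which $z_2$ stays in a compact subset of $(-d/c,\infty)$. Every such motion that tends to the origin belongs to $\mathcal S_c$. Moreover, every smooth signal is an output of (2), under the input $u=\dot s+asz_2$. For a general plant, our necessity statements concern (4), and apply to the plant insofar as it can produce the signals involved.

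Let $b:=(K^+-K^-)/2$, so that $A_1+A_2=-2bC$. Taking traces gives $r:=Cb>0$. Let $m:=n-1$, and choose coordinates in $\mathbb R\times\mathbb R^m$ such that $C=(1,0)$ and $b=(r,0)^\top$. There is a unique decomposition

$$\tfrac12(A_1-A_2)=\zeta I+F,\qquad F=\begin{bmatrix}\alpha&\beta\\-\gamma&Z\end{bmatrix},\qquad \operatorname{tr}Z=0.$$

The variable $w=(\eta,\xi):=e^{-\zeta x}\tilde z$ obeys

$$\dot w=sFw-|s|\,bCw.\tag{6}$$

Its two modes are $F_1:=F-bC=A_1-\zeta I$ and $F_2:=-F-bC=A_2+\zeta I$.

An eigenvector of $F$ in $\ker C$ would be an eigenvector of $A_1$ and $A_2$ with opposite eigenvalues, contrary to Assumption 1. The same applies to a left eigenvector annihilating $b$. By the Hautus test, $(F,b,C)$ is minimal, that is, controllable and observable. Applying this to vectors of the form $(0,\xi)$ shows that $(Z,\gamma,\beta)$ is minimal too.

These data can be read off the polynomials $p_\pm(\lambda):=\det(\lambda I-A+K^\pm C)$. Let

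$$G(\lambda):=\beta(\lambda I-Z)^{-1}\gamma=\sum_{j\ge0}g_j\lambda^{-j-1},\qquad g_j=\beta Z^j\gamma .$$

A Schur complement gives

$$p_\pm(\lambda+\zeta)=\det(\lambda I-Z)\,\big[\lambda-\alpha\pm r+G(\lambda)\big].\tag{7}$$

Thus $2r$ is the leading coefficient of $p_+-p_-$, the number $\zeta$ is the mean of its roots, and one polynomial division yields $\alpha$ and $G$. We use two conditions.

**(Q)** We have $|\alpha|\le r$, and there is $Q=Q^\top>0$ such that

$$Q\gamma=\beta^\top,\qquad Z^\top Q+QZ=0.\tag{8}$$

**(T)** (For $n=3$.) We have $g_0>0$, $g_1^2>g_0g_2$ and $|\alpha|\le r$. If $|\alpha|=r$, then also $\alpha g_1\ge0$.

A matrix $Q$ as in (Q) exists if and only if the poles of $G$ are simple, lie on the imaginary axis, and have positive residues. This is the classical lossless positive-real lemma. One direction is the spectral theorem. For the other, such a $G$ has a minimal realization with $Z^\top=-Z$ and $\gamma=\beta^\top$.

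Under (8), the matrix $P:=\operatorname{diag}(1,Q)$ satisfies

$$F_1^\top P+PF_1=-2(r-\alpha)C^\top C,\qquad F_2^\top P+PF_2=-2(r+\alpha)C^\top C.\tag{9}$$

So (Q) provides the weighted quadratic Lyapunov function $e^{-2\zeta x}\tilde z^\top P\tilde z$.

## 3. Lyapunov functions without dwell time

For a square matrix $M$, let $\mathcal L_M:=\partial_x+(Mw)\cdot\nabla_w$, and let $\eta$ denote the first coordinate of $w$. A smooth positive function $V(x,w)$ is *adapted to $M$, with ratio $\theta$*, if:

- it is positively homogeneous of degree two in $w$;
- $\eta^{-1}\partial_\eta V$ extends to a smooth positive function;
- $\mathcal L_MV=\theta\,\eta\,\partial_\eta V$ for a smooth function $\theta(x,w)$.

We say *near the hyperplane* when the domain has the form $\{|x|\le\varepsilon,\ |\eta|\le\varepsilon|\xi|,\ \xi\neq0\}$. If $V$ is adapted to $F$, then along (6),

$$\dot V=(\theta s-r|s|)\,\eta\,\partial_\eta V.\tag{10}$$

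For example, under (8), $w^\top Pw$ is adapted to $F$ with ratio $\alpha$. All the lemmas below are proved in the Appendix.

**Lemma 1.** *Let $V$ be adapted to $F$ on $X\times(\mathbb R^n\setminus\{0\})$, where either $X$ is a compact interval, or $X=\mathbb R$ and $V$ does not depend on $x$. Assume that $\theta$ takes values in a closed interval strictly contained in $[-r,r]$. Assume also that $x(t)-x_*\in X$ for some constant $x_*$ and all large $t$. Then every solution of (6) is bounded, and it tends to zero if $s$ is exciting.*

If $n=3$, $g_0>0$ and $g_1^2>g_0g_2$, take $\gamma/\sqrt{g_0}$ and a vector of $\ker\beta$ as a basis of $\mathbb R^2$. The off-diagonal entries of $Z$ then have product $(g_0g_2-g_1^2)/g_0^2<0$. Rescaling the second vector gives

$$Z=\begin{bmatrix}\mu&\omega\\-\omega&-\mu\end{bmatrix},\qquad \beta=\gamma^\top=(\omega_0,0),\qquad \omega,\omega_0>0,\quad \mu=g_1/g_0.\tag{11}$$

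**Lemma 2.** *(i) Under (11), there is a function $U_0$ adapted to $F$ near the hyperplane, with ratio $\theta=\alpha+\eta\Upsilon$. The function $\Upsilon$ is smooth, and at $x=0$, $w=(0,0,1)$ it has the sign of $g_1$.*

*(ii) If $n=2$, or if $n=3$ and (T) holds, there is a function $V$ as in Lemma 1 with $X=[-\varepsilon,\varepsilon]$ for some $\varepsilon>0$.*

**Remark 2.** The exponent $2n-1$ is familiar from the short-time decay of hypocoercive linear systems [12], and it cannot be lowered in (5). Let (Q) hold. Suppose that successive lobes alternate in sign and have non-increasing areas $\ell_k$ with $\sum\ell_k^{2n-1}<\infty$. Then $x$ has a limit $x_\infty$, and $|x-x_\infty|\le\ell_k$ on the $k$th lobe.

The matrix $S:=F-(\alpha/r)bC$ is skew-adjoint for $P$. Choose $v\ne0$ with $CS^jv=0$ for $0\le j\le n-2$, and let $\bar w:=e^{(x-x_\infty)S}v$. Then $|\bar w|_P=|v|_P$, and $\bar\eta:=C\bar w=O(\ell_k^{n-1})$ on the $k$th lobe. Along (6),

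$$\tfrac{d}{dt}|w-\bar w|_P^2=-2(r|s|-\alpha s)\,\eta(\eta-\bar\eta)\le r|s|\,\bar\eta^2 .$$

The right-hand side is integrable. Hence a solution that equals $\bar w$ at a sufficiently late time does not tend to zero.

## 4. Main Statement

**Theorem 1.** *Let Assumption 1 hold. The gains are admissible*

*(i) for $\mathcal S$ if and only if (Q) holds and $\zeta=0$;*

*(ii) for $\mathcal S_b$ if and only if (Q) holds;*

*(iii) for $\mathcal S_c$ if and only if $n=2$, or $n=3$ and (T) holds, or $n\ge4$ and (Q) holds.*

*If the gains are admissible for a class, the solutions of (4) are bounded for every signal in it, exciting or not. Otherwise, some smooth exciting signal in the class produces an unbounded solution. In (i) and (ii), this signal can be chosen periodic, with exponential growth of the solution. In (iii), it can be chosen so that $s(t)\to0$ and $x(t)\to0$.*

A nonzero smooth periodic signal satisfies the dwell-time hypothesis of [6, Assumption 1] for suitable constants. That hypothesis therefore cannot replace the conditions in (i) and (ii).

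The table in the Introduction follows from (7). The gains are in affine bijection with the pairs $(p_+,p_-)$ of monic polynomials. Under (Q), the function $G$ has $n-1$ parameters, to which one adds $r$, $\alpha$ and $\zeta$. Assumption 1 holds near $\alpha=\zeta=0$ by (9). At such a point with $n=3$, the first three inequalities of (T) are strict.

Every Hurwitz pair whose sum has rank one arises from some $(A,C,K^\pm)$. The proof of item (i) thus also gives the following.

**Corollary 1.** *Let $A_1,A_2$ be real Hurwitz matrices with $\operatorname{rank}(A_1+A_2)=1$. The system that switches between them is uniformly stable under arbitrary switching if and only if there is $P>0$ with $A_i^\top P+PA_i\le0$ for $i=1,2$.*

### Proof of Theorem 1

*Sufficiency.* Under (Q), apply Lemma 1 to $w^\top Pw$. In the remaining cases of (iii), apply Lemmas 1 and 2(ii) with $x_*=\lim x(t)$. In each case $e^{\zeta x}$ is bounded, so the conclusions pass from $w$ to $\tilde z$.

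*Reduction of necessity to bounded semigroups.* A *walk* is a finite sequence of moves on the real line. A move of length $h$ has matrix $e^{hF_1}$ if it goes to the right, and $e^{hF_2}$ if it goes to the left. The matrix of a walk is the ordered product of those of its moves.

Throughout, $J$ is a bounded open interval centred at $0$. Let $\mathcal G_J$ be the semigroup of the matrices of walks in $J$ from $0$ to $0$, including the empty walk. Let $\mathcal G$ be the semigroup generated by $e^{hA_1}$ and $e^{hA_2}$, $h\ge0$. The factors $e^{\pm\zeta h}$ cancel along a closed walk, so $\mathcal G_J\subset\mathcal G$.

We use the following limits, familiar from Zeno dynamics [13]:

$$\big(e^{tF_2/k}e^{tF_1/k}\big)^k\xrightarrow[k\to\infty]{}e^{-2tbC}\xrightarrow[t\to\infty]{}\Pi_0:=\operatorname{diag}(0,I),\tag{12}$$

$$\big(\Pi_0e^{hF_i/k}\Pi_0\big)^k\xrightarrow[k\to\infty]{}\operatorname{diag}(0,e^{\pm hZ}).\tag{13}$$

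Here and below, the upper sign goes with $i=1$. Thus, for $x,x'\in J$, the matrix $\operatorname{diag}(0,e^{(x'-x)Z})$ is a limit of matrices of walks in $J$ from $x$ to $x'$.

**Lemma 3.** *If $\mathcal G$ or $\mathcal G_J$ is unbounded, it contains a matrix of spectral radius greater than one.*

A move of length $h$ is realized by a smooth bump of $s$ with area $h$ and the appropriate sign. Its height can be arbitrarily small and its duration at least one. If $\mathcal G$ is unbounded, repeat the walk given by Lemma 3. It uses both modes, since each is Hurwitz. We obtain an exciting periodic signal with an exponentially growing solution. If some $\mathcal G_J$ is unbounded, the same construction gives a signal in $\mathcal S_b$.

If every $\mathcal G_J$ is unbounded, proceed in stages. At stage $j$, use such a closed walk in $(-1/j,1/j)$, with bumps of height at most $1/j$. Repeat it until both sums in (5) have gained at least one and the total transition matrix has norm at least $j$. This is possible because the matrix accumulated in the earlier stages is invertible. The resulting signal is exciting, satisfies $s\to0$ and $x\to0$, and has an unbounded solution.

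It remains to derive the condition in (iii) when some $\mathcal G_J$ is bounded, that in (ii) when all are bounded, and that in (i) when $\mathcal G$ is bounded. Let $[M]$ denote the lower right $m\times m$ block of $M$, and define

$$\phi(x):=\beta e^{xZ},\qquad \psi(x):=e^{-xZ}\gamma,\qquad k(x):=\beta e^{xZ}\gamma .$$

A *contraction* is a linear map of norm at most one.

**Lemma 4.** *Let $\mathcal G_J$ be bounded. Then $g_0>0$, and there is a norm $\|\cdot\|$ on $\mathbb R^m$ for which the following are contractions:*

*(i) the matrices $e^{\mp hZ}[e^{hF_i}]$, for $0<h\in J$;*

*(ii) the projections $\Pi(x):=I-\psi(x)\phi(x)/g_0$, for $x\in J$.*

**Lemma 5.** *If $n\ge4$ and some $\mathcal G_J$ is bounded, then (8) has a solution $Q=Q^\top>0$.*

**Lemma 6.** *Let $n\ge3$, let some $\mathcal G_J$ be bounded, and let $U$ be adapted to $F$ near the hyperplane, with ratio $\theta$. There is a nonzero $\xi_0\in\ker\beta$ with the following property. For $i=1,2$ and small $h>0$, there is an arc $w(\tau)=e^{\tau F_i}w(0)$, $x=\pm\tau$, $0\le\tau\le h$, with both ends on $\{\eta=0\}$, such that*

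$$\int_0^h(\pm\theta-r)\,\eta\,\partial_\eta U\,d\tau\le0.\tag{14}$$

*These arcs shrink to $(0,\xi_0)$ as $h\to0$, and $\eta\not\equiv0$ on each of them. If $n=3$, any nonzero $\xi_0\in\ker\beta$ can be used.*

*Necessity in item (iii).* For $n=2$ there is nothing to prove. For $n\ge4$, Lemma 5 gives $Q$. Lemma 6, applied to $U=w^\top Pw$, gives $|\alpha|\le r$.

Let $n=3$. The contraction $\Pi(0)\Pi(x)$ has rank at most one and trace $k(x)k(-x)/g_0^2$, so this trace has modulus at most one. Since $Z^2=-(\det Z)I$, we can write $e^{xZ}=\mathsf c(x)I+\mathsf s(x)Z$. Here $\mathsf c$ is even, $\mathsf s$ is odd, $\mathsf s'(0)=1$, and $\mathsf c^2+(\det Z)\mathsf s^2=1$. Therefore

$$|k(x)k(-x)|=\big|g_0^2-(g_1^2-g_0g_2)\,\mathsf s(x)^2\big|\le g_0^2\qquad\forall x\in J.\tag{15}$$

By minimality, the Hankel determinant $g_0g_2-g_1^2$ is nonzero. So (15) gives $g_1^2>g_0g_2$, and we may assume (11).

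Apply Lemma 6 to the function $U_0$ of Lemma 2(i), with $\xi_0=(0,1)^\top$. Since $\theta\to\alpha$ on the arcs, we get $|\alpha|\le r$.

Suppose that $|\alpha|=r$ and $\alpha g_1<0$. On a short arc, $\eta''=CF_i^2w$ is close to $\beta Z\xi_0=\omega_0\omega>0$. Hence $\eta<0$ in the interior of the arc, where $\theta-\alpha=\eta\Upsilon$ therefore has the sign of $\alpha$. This contradicts (14), with $i=1$ if $\alpha=r$ and $i=2$ if $\alpha=-r$. So (T) holds.

*Necessity in item (ii).* The case $n\ge4$ is covered by (iii). If $n=2$, then $Z=0$ and $Q=\beta/\gamma>0$ solves (8).

If $n=3$, then (15) holds on all of $\mathbb R$, so $\mathsf s$ is bounded. Hence $\det Z>0$ and $e^{xZ}$ is periodic. Take $J$ containing a period, use (11), and let $\xi(x):=e^{-xZ}(0,1)^\top$. Then $\phi(x)\xi(x)=0$ and $\xi'=\mu\xi-(\omega/\omega_0)\psi$. For small $h$ of either sign,

$$\|\xi(x+h)\|\ge\|\Pi(x)\xi(x+h)\|=\big(1+\mu h+O(h^2)\big)\|\xi(x)\|.$$

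The Lipschitz function $\log\|\xi(x)\|$ thus has derivative $\mu$ almost everywhere. Periodicity forces $\mu=0$. Hence $Q=I$ solves (8), and $\|\cdot\|$ is a multiple of the Euclidean norm.

For $n=2$ and $n=3$, since $J$ can be arbitrarily large, Lemma 4(i) now shows that $[e^{hF_i}]$ is bounded for $h\ge0$. As $\beta\neq0$ and $\gamma\ne0$, the realization of this matrix function by $F_i$ is minimal. Every eigenvalue of $F_i$ is therefore a pole of its Laplace transform, and has non-positive real part. So $\operatorname{tr}F_i=\pm\alpha-r\le0$, and (Q) holds.

*Necessity in item (i).* If $\mathcal G$ is bounded, so is every $\mathcal G_J$, and (Q) holds. By (12) and (13), the closure of $\mathcal G$ contains $e^{\zeta x}\operatorname{diag}(0,e^{xZ})$ for every real $x$. Since $\det e^{xZ}=1$, boundedness forces $\zeta=0$. ∎

## 5. Numerical examples

*The braking model.* For (2), let $t_i:=-\operatorname{tr}A_i$ and $\delta_i:=\det A_i$, that is,

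$$t_1=k_1^+-c,\quad t_2=c-k_1^-,\quad \delta_1=-ck_1^+-ak_2^+,\quad \delta_2=-ck_1^--ak_2^- .$$

Assumption 1 says that these four numbers are positive. By (7),

$$\zeta=\frac{\delta_2-\delta_1}{t_1+t_2},\qquad r=\frac{t_1+t_2}2,\qquad \alpha=\frac{t_2-t_1}2-2\zeta .$$

Condition (Q) reduces to $-t_1\le2\zeta\le t_2$, while (3) says that $\alpha=\zeta=0$. The first equality in (3) is thus unnecessary in all three classes, and the second is necessary only for $\mathcal S$.

Take the values $a=375$, $c=24$, $k_1^+=40$, $k_2^+=-3$ from [6], and keep $k_1^-=8$ as prescribed by (3). The admissible values of the last gain are:

- for $\mathcal S$, only $k_2^-=-0.952$;
- for $\mathcal S_b$, the interval $-613/375\le k_2^-<-0.512$;
- for $\mathcal S_c$, every $k_2^-<-0.512$.

*Order three.* Let $A_1$ and $A_2$ have the characteristic polynomials $\lambda^3+\lambda^2+2\lambda+1\pm\epsilon$, with $|\epsilon|<1$. Then $r=1$, $\alpha=\zeta=0$ and $G(\lambda)=(\lambda+\epsilon)/(\lambda^2+1)$, so $(g_0,g_1,g_2)=(1,\epsilon,-1)$. All these gains are admissible for $\mathcal S_c$. Only $\epsilon=0$ is admissible for $\mathcal S_b$.

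*Order four.* Let the characteristic polynomials be $(\lambda+1)^4$ and $(\lambda+1)^4+\epsilon$, with $|\epsilon|<1$. Then $p_+-p_-=8\lambda^3+8\lambda-\epsilon$ and $\zeta=0$. For $\epsilon=0$ we find $\alpha=0$ and $G=1/\lambda+4\lambda/(\lambda^2+1)$, so the gains are admissible for $\mathcal S$. For $\epsilon\ne0$, the matrix $Z$ has a nonzero real eigenvalue, and the gains are not admissible even for $\mathcal S_c$.

## 6. Discussion and Future Work

For the braking model, the equality constraints on the gains can be dropped along exciting signals with convergent integral. From order four onwards, restricting to such signals gives no more freedom than restricting to signals with bounded integral.

The necessity results are worst-case statements. The destabilizing signals come from limits of fast switching, and we give no lower bound on the growth that they cause. A particular controller may never generate them. It would be useful to know how large the lobes must be to tolerate a given violation of (Q). Measurement noise and multiple outputs also remain to be treated.

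## A. Appendix

### A.1. Proof of Lemma 1

Evaluate $V$ at $(x-x_*,w)$, for large $t$. By homogeneity and compactness, there are $c_1,c_2>0$ such that $c_1|w|^2\le V\le c_2|w|^2$ and $\eta\partial_\eta V\ge c_1\eta^2$. By (10), $V$ is non-increasing, so $w$ is bounded.

For some $\delta>0$, either $\theta\le r-\delta$ everywhere or $\theta\ge-r+\delta$ everywhere. We treat the first case. The second is identical, with negative lobes and $F_2$.

Consider a piece of a positive lobe that has area $h\le1$ and starts at the state $w$. Over it, $V$ decreases by at least

$$\delta c_1\int_0^h|Ce^{\tau F_1}w|^2d\tau\ \ge\ c_3h^{2n-1}|w|^2,$$

with $c_3>0$. To see the inequality, write $Ce^{htF_1}w$, for $t\in[0,1]$, as its Taylor polynomial of degree $n-1$ in $t$ plus $O(h^n)|w|$. By observability, the $L^2(0,1)$ norm of this polynomial is at least a constant times $h^{n-1}|w|$. This settles small $h$, and monotonicity in $h$ settles the rest.

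A lobe of area $\ell\ge1$ contains at least $\ell/2$ disjoint pieces of area one. If $V$ did not tend to zero, $|w|$ would be bounded below, and the sum (5) over the positive lobes would be finite. ∎

### A.2. Proof of Lemma 2

*Step 1: extension.* Let $U$ be adapted to a matrix $M$ near the hyperplane, with ratio $\theta$. We construct $V$, adapted to $M$ for small $|x|$ and all $w\neq0$, that equals $U$ on a thinner cone. Its ratio is $\chi\theta$, where $0\le\chi\le1$ is a cutoff.

Let $R:=c_1|\xi|^2+c_2\eta^2$. Choose $c_1>0$ small and $c_2$ large, so that $3R<U(0,\cdot)$ on $\{\eta=0\}$ and $R>3U(0,\cdot)$ on $\{|\eta|=\varepsilon|\xi|\}$. Let $\varrho$ be smooth and convex, with $\varrho(t)=|t|$ for $|t|\ge1$. Set $V_0:=R$ outside the cone. Inside it, define $V_0$ by the regularized maximum

$$2\log V_0:=\log U(0,\cdot)+\log R+\varrho\big(\log U(0,\cdot)-\log R\big).$$

Then $V_0$ is smooth, is homogeneous of degree two, and equals $U(0,\cdot)$ near $\{\eta=0\}$. Since $|\varrho'|\le1$, the function $\eta^{-1}\partial_\eta\log V_0$ is a convex combination of smooth positive functions.

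Let $\chi(w)$ be smooth, homogeneous of degree zero, supported inside the cone, and equal to one near $\{\eta=0\}$. Define $V$ by $V(0,\cdot)=V_0$ and by requiring it to be constant along the solutions of

$$dw/dx=Mw-\chi\theta\cdot(\eta,0).$$

Then $V$ is smooth and homogeneous, and $\mathcal L_MV=\chi\theta\,\eta\,\partial_\eta V$. Where $\chi=1$, the function $U$ is constant along the same curves. So $V=U$ on a fixed thin cone for small $|x|$. Outside that cone, $\eta\partial_\eta V>0$ at $x=0$, and hence for small $|x|$ by compactness of the unit sphere.

*Step 2: the plane.* Let $M=\begin{bmatrix}\mu&\omega\\-\omega&\nu\end{bmatrix}$, with $\omega>0$, act on $v=(v_1,v_2)$. For small $t:=v_1/v_2$, define

$$\Delta(t):=1+\frac{\mu-\nu}{\omega}t+t^2,\qquad \Theta(t):=\exp\int_0^t\frac{2\tau\,d\tau}{\Delta(\tau)},\qquad W:=e^{-2\nu x}v_2^2\,\Theta(t).$$

We have $\mathcal L_Mt=\omega\Delta(t)$ and $\mathcal L_Mv_2=(\nu-\omega t)v_2$. With $q:=e^{-2\nu x}\Theta/\Delta$, it follows that

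$$\mathcal L_MW=0,\qquad \partial_{v_1}W=2v_1q,\qquad \mathcal L_Mq=-(\mu+\nu)q.\tag{16}$$

Step 1 extends $W$, and with it $q>0$, to all $v\ne0$ for small $|x|$. The first two identities in (16) then hold everywhere, and the third holds near $\{v_1=0\}$.

Let $n=2$. By (7), $g_0=p_+(\zeta)=p_-(\zeta)$. Assumption 1 makes $p_+$ positive on $[0,\infty)$ and $p_-$ positive on $(-\infty,0]$, so $g_0>0$. After rescaling $\xi$, the matrix $F$ has the form $M$. Then $V:=W$, which has ratio zero, proves item (ii) for $n=2$.

*Step 3: proof of item (i).* Apply Step 2 to $M=Z$, so that $\mathcal L_Zq=0$ near $\{\xi_1=0\}$. Let $\mathcal L_*:=\mathcal L_F-\alpha\eta\partial_\eta$. For any function $S(x,\xi)$,

$$\mathcal L_*(S\eta^j)=j\omega_0\xi_1S\,\eta^{j-1}+(\mathcal L_ZS)\,\eta^j-\omega_0(\partial_{\xi_1}S)\,\eta^{j+1}.\tag{17}$$

The function $S_0:=-\mathcal L_Zq/(3\omega_0\xi_1)$ is smooth, because its numerator vanishes near $\{\xi_1=0\}$. Define

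$$U_0:=W+q\eta^2+S_0\eta^3 .$$

By (16) and (17), $\mathcal L_*U_0=\eta^3T_0$, where $T_0$ is smooth and equals $-\omega_0\partial_{\xi_1}q$ near $\{\xi_1=0\}$. In particular,

$$T_0\big|_{\xi_1=0}=\frac{\omega\,\kappa(x)}{\xi_2},\qquad \kappa(x):=\frac{2\omega_0\mu}{\omega^2}e^{2\mu x}.\tag{18}$$

So $U_0$ is adapted to $F$ on a thin cone, with $\theta=\alpha+\eta T_0/(2q+3S_0\eta)$. This proves item (i).

*Step 4: proof of item (ii) for $n=3$.* If $|\alpha|<r$, restrict $U_0$ to a cone on which $\sup|\theta|<r$, and apply Step 1. If $|\alpha|=r$ and $\mu=0$, take $V=|w|^2$.

There remains the case $|\alpha|=r$ and $\alpha\mu>0$. For $L_1,L_2>0$, let

$$U:=U_0-\kappa(x)\left[\frac{\xi_1\eta^3}{\xi_2^2+L_1\xi_1^2}+L_2\frac{\xi_1\xi_2\eta^4}{|\xi|^4}\right].$$

By (17), $\mathcal L_*U=-\kappa\eta^2T$, where $T$ is smooth and homogeneous of degree zero, and

$$T\big|_{\eta=0}=\frac{3\omega_0\xi_1^2}{\xi_2^2+L_1\xi_1^2}\le\frac{3\omega_0}{L_1}.$$

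By (18), the term of $T$ that is linear in $\eta$ vanishes on $\{\xi_1=0\}$. Thus, at $\xi_2=\pm1$,

$$T=3\omega_0\xi_1^2+c_1\xi_1\eta+(c_2+\omega L_2)\eta^2+O\big(|(\eta,\xi_1)|^3\big),$$

where $c_1,c_2$ are bounded in $x$ and do not depend on $L_2$.

Fix $L_1$ so large that $|\kappa|T/(2q)<r/2$ on $\{\eta=0\}$. Then fix $L_2$ so large that the quadratic form above is uniformly positive definite. Now $T\ge0$ near the $\xi_2$-axis and $T>0$ on the rest of $\{\eta=0\}$, so $T\ge0$ on a thin cone.

The ratio of $U$ is $\theta=\alpha-\kappa T/(\eta^{-1}\partial_\eta U)$, and $\kappa$ has the sign of $\alpha$. On a thin enough cone, $\theta$ therefore lies between $0$ and $\alpha$. Step 1 completes the proof. ∎

### A.3. Proof of Lemma 3

We use the classical trace argument for irreducible semigroups; see [14]. The linear span $\mathcal A$ of $\mathcal G_J$ is a closed algebra. By (12), it contains $e^{-2tbC}$ and $e^{hF_2}e^{-2tbC}e^{hF_1}$ for all $t\ge0$ and small $h\ge0$. Differentiating at $t=0$ shows that it contains $bC$ and $e^{hF_2}bCe^{hF_1}$.

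Since $Ce^{hF_i}b\ne0$ for small $h$, multiplying these two matrices in either order gives $e^{hF_2}bC\in\mathcal A$ and $bCe^{hF_1}\in\mathcal A$. Hence $e^{hF_2}bCe^{h'F_1}\in\mathcal A$ for all small $h,h'\ge0$. By minimality, $\mathcal A=\mathbb R^{n\times n}$.

Each of the semigroups therefore contains a basis $(\Psi_j)$ of $\mathbb R^{n\times n}$. If all its elements have spectral radius at most one, then $|\operatorname{tr}(\Phi\Psi_j)|\le n$ for every element $\Phi$ and every $j$. The semigroup is then bounded. ∎

### A.4. Proof of Lemma 4

Following Rota and Strang [15], let

$$\|\xi\|:=\sup\{|\Phi(0,\xi)|:\Phi\in\mathcal G_J\}.$$

If $\operatorname{diag}(0,M)$ lies in the closure of $\mathcal G_J$, then $M$ is a contraction for this norm.

Go from $0$ to $x$ by (13), make one move to $x\pm h\in J$, and return to $0$ by (13). This shows that $e^{-(x\pm h)Z}[e^{hF_i}]e^{xZ}$ is a contraction. Taking $x=0$ proves item (i).

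Next, $[e^{hF_1}]=e^{hZ}-\frac{h^2}2\gamma\beta+O(h^3)$. For $i=1$, the contraction just found is thus

$$I-\tfrac{h^2}{2}\psi(x)\phi(x)+O(h^3).$$

Take its $j$th power with $h=\sqrt{2t/j}$, and let $j\to\infty$. It follows that $e^{-t\psi(x)\phi(x)}$ is a contraction for all $t\ge0$. The matrix $\psi(x)\phi(x)$ has rank one and trace $g_0$, so boundedness requires $g_0>0$. Letting $t\to\infty$ proves item (ii). ∎

### A.5. Proof of Lemma 5

*Step 1: the projections determine the norm on an open cone.* This step is valid for all $m\ge2$.

Shrink $J$ so that no function $\phi(\cdot)\xi$ with $\xi\ne0$, and no function $\pi\psi(\cdot)$ with a row vector $\pi\ne0$, has $m$ zeros in $J$, counted with multiplicity. If this were impossible, Rolle's theorem and compactness would give a unit vector with $\beta Z^j\xi=0$ for all $j<m$, or with $\pi Z^j\gamma=0$ for all $j<m$. Either contradicts minimality.

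Let $\Omega$ be the set of $\xi\neq0$ for which $f:=\phi(\cdot)\xi$ has $m-1$ distinct zeros $x_1,\dots,x_{m-1}$ in $J$. Any $m-1$ distinct points of $J$ occur in this way. The zeros are simple, so $\Omega$ is open and the $x_i$ are locally smooth functions of $\xi$.

The vectors $\psi(x_i)$ are independent, since otherwise their annihilator would contain a nonzero row producing one more zero. Their annihilator is thus spanned by a unit row $\pi(\xi)$, which is locally smooth in $\xi$.

Call a function $\Lambda$ on $\mathbb R^m\setminus\{0\}$ *compatible* if it is positive, locally Lipschitz, positively homogeneous of degree one, and satisfies

$$x\in J,\quad \phi(x)\xi=0\quad\Longrightarrow\quad D\Lambda(\xi)\psi(x)=0\tag{19}$$

at its points of differentiability. The norm of Lemma 4 is compatible, because $\phi(x)\xi=0$ implies

$$\|\xi\|=\|\Pi(x)(\xi+t\psi(x))\|\le\|\xi+t\psi(x)\|\qquad\forall t\in\mathbb R.$$

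For a compatible $\Lambda$, at almost every $\xi\in\Omega$, the derivative $D\Lambda(\xi)$ is a locally bounded multiple of $\pi(\xi)$, and $D\Lambda(\xi)\xi=\Lambda(\xi)$. Hence $\pi(\xi)\xi$ is locally bounded away from zero, and

$$D\log\Lambda(\xi)=\frac{\pi(\xi)}{\pi(\xi)\xi}\tag{20}$$

almost everywhere. The right-hand side is smooth and does not depend on $\Lambda$. Compatible functions are therefore smooth on $\Omega$, and any two are locally proportional there.

*Step 2: symmetry of the Hessian.* Let $\Lambda:=\|\cdot\|$, fix $\xi\in\Omega$, and put $f_*:=D\Lambda(\xi)\psi(\cdot)$. The $x_i$ are simple zeros of both $f$ and $f_*$, so $\rho_i:=f_*'(x_i)/f'(x_i)\ne0$.

Differentiate the identity $D\Lambda(\xi)\psi(x_i(\xi))=0$ in the direction $\psi(x_j)$, using $Dx_i=-\phi(x_i)/f'(x_i)$. This gives

$$D^2\Lambda(\xi)\big(\psi(x_i),\psi(x_j)\big)=\rho_i\,\phi(x_i)\psi(x_j)=\rho_i\,k(x_i-x_j).$$

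Since the Hessian is symmetric,

$$\rho_i\,k(x_i-x_j)=\rho_j\,k(x_j-x_i).\tag{21}$$

*Step 3: $e^{-\sigma x}k(x)$ is even for some real $\sigma$.* Suppose first that $m\ge4$. Then $x_1,x_2,x_3$ can be any three distinct points of $J$. Multiplying (21) around this triangle eliminates the $\rho_i$:

$$k(x_1-x_2)\,k(x_2-x_3)\,k(x_3-x_1)=k(x_2-x_1)\,k(x_3-x_2)\,k(x_1-x_3).$$

As $k(0)>0$, the function $\log\big(k(x)/k(-x)\big)$ is smooth near $0$. By the last identity it is additive there, so it equals $2\sigma x$ for some $\sigma$. The claim follows by analyticity.

Suppose now that $m=3$, and take $x_1=0$ and $x_2=x$. Up to nonzero factors, which cancel in (21),

$$f(t)=\det[\phi(t);\phi(0);\phi(x)],\qquad f_*(t)=\det[\psi(t),\psi(0),\psi(x)].$$

Write $\det(\lambda I-Z)=\lambda^3+\chi_1\lambda+\chi_0$, and let $E$ solve

$$E'''+\chi_1E'+\chi_0E=0,\qquad E(0)=E'(0)=0,\quad E''(0)=1.$$

As a function of $x$, the quantity $f'(0)$ solves this differential equation and has a double zero at $0$. So $f'(0)=c_1E(x)$ with $c_1\neq0$. Multiplying on the right by $e^{-xZ}$, whose determinant is one, gives

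$$f'(x)=\det[\phi'(0);\phi(-x);\phi(0)]=-c_1E(-x).$$

In the same way, $f_*'(0)=c_2E(-x)$ and $f_*'(x)=-c_2E(x)$, with $c_2\ne0$. Then (21) becomes

$$k(x)E(x)^2=k(-x)E(-x)^2 .$$

Now

$$E(x)^2=\frac{x^4}{4}\Big(1-\frac{\chi_1}{6}x^2-\frac{\chi_0}{30}x^3+O(x^4)\Big).$$

The coefficient of $x^5$ in the even function $kE^2$ is $k'(0)/4$, so $k'(0)=0$. Since $k$ solves the same differential equation as $E$, we get $k'''(0)=-\chi_0g_0$. The coefficient of $x^7$ is then $-\chi_0g_0/20$, so $\chi_0=0$. Thus $k'''=-\chi_1k'$ and $k'(0)=0$, which makes $k$ even.

*Step 4: construction of $Q$.* Let $Z_\sigma:=Z-\sigma I$. By Step 3, $(Z_\sigma,\gamma,\beta)$ and $(-Z_\sigma^\top,\beta^\top,\gamma^\top)$ are minimal realizations of the same impulse response. There is thus a unique invertible $Q$ such that

$$QZ_\sigma=-Z_\sigma^\top Q,\qquad Q\gamma=\beta^\top,\qquad \gamma^\top Q=\beta .$$

Its transpose satisfies the same equations, so $Q=Q^\top$. Since $Z_\sigma$ is similar to $-Z_\sigma^\top$, its trace is zero, and $\sigma=0$. This gives (8).

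It remains to prove positivity. By (8), $Q\psi(x)=\phi(x)^\top$. For $\xi\in\Omega$, the nonzero row $\xi^\top Q$ therefore annihilates every $\psi(x_i)$, and is a multiple of $\pi(\xi)$. By (20), $\|\xi\|^2=c_0\,\xi^\top Q\xi$ on some ball, with $c_0\ne0$. The square of a norm is convex, so $c_0Q\ge0$. Being invertible, $Q$ is definite. Finally, $\gamma^\top Q\gamma=g_0>0$ gives $Q>0$. ∎

### A.6. Proof of Lemma 6

Shrink $J$ so that $U$ is defined for $x\in J$ and Step 1 of A.5 applies. Let $W(x,\xi):=U(x,(0,\xi))$. Since $U$ is adapted, $\partial_\eta U=0$ on $\{\eta=0\}$ and $\mathcal L_FU=O(\eta^2)$. The terms of order zero and one in $\eta$ give

$$\mathcal L_ZW=0,\qquad D_\xi W\,\gamma=\big(\partial_\eta^2U\big)\big|_{\eta=0}\,\beta\xi .$$

The first identity says that $W(x,e^{xZ}\xi)=W(0,\xi)$. Together with the second, it shows that $W(0,\cdot)^{1/2}$ satisfies (19), and so is compatible.

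Choose $\xi_0\in\Omega$ with one of its zeros at $0$. For $m=2$, any nonzero vector of $\ker\beta$ qualifies. By (20), $W(0,\xi)=c_0\|\xi\|^2$ near $\xi_0$, with $c_0>0$.

We have $Ce^{hF_i}(0,\xi)=\pm h\beta\xi+O(h^2)|\xi|$, while $\beta\xi_0=0$ and $\beta\gamma>0$. So there is $\xi_h=\xi_0+O(h)\gamma$ with $Ce^{hF_i}(0,\xi_h)=0$. The arc $w(\tau):=e^{\tau F_i}(0,\xi_h)$ has both ends on $\{\eta=0\}$ and shrinks to $(0,\xi_0)$. By observability, $\eta\not\equiv0$ on it. For small $h$, Lemma 4(i) gives

$$U(\pm h,w(h))=c_0\big\|e^{\mp hZ}[e^{hF_i}]\xi_h\big\|^2\le c_0\|\xi_h\|^2=U(0,w(0)).$$

Integrating (10) with $s=\pm1$ yields (14). ∎
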